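# Lower Bounds for Nonsmooth Problems with Locally Few Smooth Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle methods converge linearly on convex functions with quadratic growth whose domain is covered by $k$ unknown smooth regions. We ask whether $k$ can be replaced by the number of regions that meet at a point. If that number is bounded only on the feasible set, it cannot. On a polytope of exponentially large dimension, we construct $\mu$-strongly convex, $M$-Lipschitz functions with at most two regions at each feasible point that need $\Omega(M^2/(\mu\epsilon))$ queries, the general nonsmooth rate.

If the local bound $k$ extends a distance $\rho$ beyond the feasible set, linear convergence returns. For $L$-smooth regions and initial gap at most $\Delta_0$, a method that knows these parameters uses
$$O\big(k\sqrt{L/\mu}\,\log(\Delta_0/\epsilon)+k(\Delta_0/(\mu\rho^2))^{1/3}\big)$$
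queries, plus an additive term logarithmic in the Lipschitz constant. For $k$ above an absolute constant and $L\ge2\mu$, we prove that the first term is optimal in high dimension, even without constraints. The second is optimal when also $k\ge(\Delta_0/(\mu\rho^2))^{1/3}$. All lower bounds cover randomized algorithms.

## 1 Introduction

For strongly convex objectives, smoothness decides whether accuracy $\epsilon$ costs $\log(1/\epsilon)$ or $1/\epsilon$ oracle calls [4]. Zhang and Sra [1] showed that piecewise smoothness is enough for the faster rate. They consider
$$f^*=\min_{x\in X}f(x),$$
where $X$ is covered by $k$ unknown regions on which $f$ is smooth. Their proof rests on the fact that two of any $k+1$ iterates share a region.

The total number of regions can be a poor measure of difficulty. For example,
$$f(x)=\|x\|^2+\frac1m\sum_{j=1}^m|x_1-j/m|$$
has $m+1$ regions, but no more than two ever meet. Zhang and Sra show that the number of regions near the solution controls the eventual rate, after an initial phase at the general nonsmooth rate. This leads to our question:

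> *Does global linear convergence survive if $k$ counts only the regions that meet at a point?*

The answer depends on how far outside $X$ the local count remains valid. We call this distance the *margin* $\rho$.

### 1.1 Overview of Existing Bounds

Let $L$ be the smoothness constant, $\mu$ the growth modulus, and $\kappa=L/\mu$. The bundle-level method takes $O(k^2\kappa\log(1/\epsilon))$ queries [1]. Lin and Zhang improved this to $O(k\sqrt\kappa\log(1/\epsilon))$, with both a level method [2] and a proximal bundle method [3].

These analyses need the iterates to revisit a region, which a local count does not guarantee. Our hard functions have many regions in total, so we make no claim about the optimality of [2, 3] under a global count.

### 1.2 Main Contributions

Let $\Delta_0$ bound the initial gap, and put $\Lambda=(\Delta_0/(\mu\rho^2))^{1/3}$.

**i). Without a Margin, a Local Count Does Not Help.** For $\rho=0$, $k=2$ and $\kappa=1$, every algorithm needs $\Omega(M^2/(\mu\epsilon))$ queries in sufficiently high dimension (Theorem 2.1). Thus the initial phase in [1] cannot be removed in general.

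**ii). The Cost of a Small Margin.** For $k\ge10$, $\Lambda\ge4$ and $\kappa=1$, reducing the gap to $\Delta_0/8$ needs $\Omega(k\min\{k,\Lambda\})$ queries (Theorem 3.1). Here and in i), the dimension is exponential in the number of queries or larger.

**iii). The Limit of the Linear Rate.** For $X=\mathbb R^n$, $k\ge1200$ and $\kappa\ge2$, every algorithm needs $\Omega(k\sqrt\kappa\log(\Delta_0/\epsilon))$ queries in high dimension, for $\epsilon\le\Delta_0/24$ (Theorem 4.1).

**iv). A Matching Algorithm.** Given the problem parameters, a bundle method uses $O(k\sqrt\kappa\log(\Delta_0/\epsilon)+k\Lambda)$ queries, plus an additive logarithmic term (Theorem 5.1). This matches ii) and iii) up to constants when $\Lambda\le k$. The exact dependence on $\Lambda$ for $\Lambda\gg k$ remains open.

**Organization of the Paper.** Sections 2–4 prove the lower bounds in order of increasing margin. Section 5 gives the algorithm. The appendix proves a lemma shared by the lower bounds.

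### 1.3 Related Literature

**Lower Bounds.** Our constructions modify the maximum-of-coordinates function of Nemirovski and Yudin [4]. Guzmán and Nemirovski [6] smooth this function, whereas we only remove the points where many pieces tie. Hiding coordinates at random follows Woodworth and Srebro [7]. Our feasible sets are simple cases of the treeplexes used for sequential games [9]. The exponent in $\Lambda\propto\rho^{-2/3}$ also governs acceleration with a ball optimization oracle [8].

**Low-Dimensional Nonsmoothness.** Methods based on $\mathcal{VU}$ structure exploit a subspace of smooth directions near the solution, with local guarantees [13, 14]. For quadratics with $k$ eigenvalues above $L$, the cost of the exceptional directions is additive, $\tilde O(k+\sqrt\kappa)$ [15]. For local kinks, we show that it is multiplicative.

**Algorithmic Tools.** Section 5 combines the method of inscribed ellipsoids [10] with accelerated proximal steps [11]. Its geometric lemma uses the volume argument behind Pukhov's comparison of Kolmogorov and Bernstein widths [12].

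### 1.4 Notation and Assumptions

- $X\subseteq\mathbb R^n$ is closed, convex and known to the algorithm. We write $X_\rho=\{x:\operatorname{dist}(x,X)\le\rho\}$.
- $f:\mathbb R^n\to\mathbb R$ is convex and has a nonempty set $X^*$ of minimizers over $X$.
- The oracle returns $f(x)$ and $f'(x)\in\partial f(x)$. The cut at $y$ is $l_f(x;y)=f(y)+\langle f'(y),x-y\rangle$.
- Quadratic growth (QG) means $f(x)-f^*\ge\frac\mu2\operatorname{dist}^2(x,X^*)$ on $X$. It follows from $\mu$-strong convexity.

## 2 The Warm-Up: When There Is No Margin

### 2.1 The Problem Setup

**Definition 2.1 (Local Piecewise Smoothness).** As in [1], $f$ is $(k,L)$-piecewise smooth (PWS) on a set if that set is covered by $k$ regions such that
$$f(x)-l_f(x;y)\le\tfrac L2\|x-y\|^2$$
whenever $x,y$ share a region. We call $f$ *locally $(k,L)$-PWS with margin* $\rho\in[0,\infty]$ if every point of $X_\rho$ has a neighborhood in $\mathbb R^n$ on which $f$ is $(k,L)$-PWS.

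In the lower bounds, an algorithm may randomize and query anywhere in $\mathbb R^n$. Its output must lie in $X$. The oracle returns the lexicographically smallest subgradient, so its answer depends only on $f$ near the query.

Each hard function is a finite maximum of convex smooth *pieces*. The returned subgradient is an extreme point of $\partial f(x)$, hence the gradient of an active piece. Assign each point to such a piece. Then $f$ is $(k,L)$-PWS near any point where at most $k$ distinct pieces are active and all of them are $L$-smooth.

All three constructions have the form
$$f(x)=\max\Big\{\frac\mu2\|x\|^2+g(y(x)),\ \mu\|x\|^2-C\Big\},\qquad y_i(x)=\langle u_i,x\rangle,\tag{2.1}$$
with $g:\mathbb R^N\to\mathbb R$ convex and $u_1,\dots,u_N$ orthonormal. This function is $\mu$-strongly convex. Its second term, the *cap*, makes distant queries uninformative. For a given $\zeta>0$, let
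$$\Omega_t=\{y\in\mathbb R^N:|y_j|<\zeta\text{ for all }j\ge t\}.$$

**Lemma 2.1 (Hidden Coordinates).** Let $T<N$, and let $g,g_1,\dots,g_T$ be convex and Lipschitz. Suppose $g_t$ depends only on $y_1,\dots,y_t$, and $g=g_t$ on $\Omega_t$. Fix $\mu,C,R$. For all sufficiently large $b$, the following holds in every dimension. If the $u_i$ are random and
$$\mathbb E\big[\langle u_j,z\rangle^2\mid u_1,\dots,u_{t-1}\big]\le\|z\|^2/b\quad\text{for all }z\text{ and }j\ge t,\tag{2.2}$$
then the output $z$ of any $T$-query algorithm satisfies $\|z\|>R$ or $y(z)\in\Omega_{T+1}$ with probability at least $9/10$.

The proof is in the appendix. By averaging, each algorithm has a fixed instance with the same guarantee.

**The tree polytope.** Take a complete $b$-ary tree of depth $N$, with one variable for each non-root node, and fix $x_{\rm root}=s$. Define
$$\mathcal T(N,b,s)=\Big\{x\ge0:\sum_{w\text{ child of }v}x_w\le x_v\text{ for all }v\Big\}.$$
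Projection onto this set is a convex quadratic program with $O(n)$ constraints. Let $u_1,\dots,u_N$ be the coordinate vectors along a uniformly random path from the root. Then (2.2) holds, since the relevant node is conditionally uniform on at least $b$ nodes. Every feasible $x$ satisfies
$$\|x\|^2\le Ns^2,\qquad s\ge y_1(x)\ge\dots\ge y_N(x)\ge0.\tag{2.3}$$
The point $x^\circ=s\sum_iu_i$ is feasible.

### 2.2 The Construction and the Key Idea

The classical hard function $\max_i(s-y_i)$ has $N$ pieces meeting at a point. The order in (2.3) allows a small perturbation to move all triple ties outside $X$.

Let $N\ge2$, $\eta=1/(4N)$ and $\gamma_i=s(\eta/2)^{N-i}$. Define
$$a_i(y)=s-y_i+\eta\sum_{j\le i}y_j-\sum_{j<i}\gamma_j,\qquad i=1,\dots,N.$$

**Lemma 2.2.** If $y_1\ge\dots\ge y_N\ge0$, at most two indices maximize $a_i(y)$.

*Proof.* Consecutive differences are
$$e_i=a_{i+1}-a_i=y_i-(1-\eta)y_{i+1}-\gamma_i.\tag{2.4}$$
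If $e_{i+1}\ge0$, then $y_{i+1}\ge\gamma_{i+1}$, and so
$$e_i\ge\eta y_{i+1}-\gamma_i\ge\eta\gamma_{i+1}-\gamma_i>0.$$
The differences therefore consist of positive terms, then at most one zero, then negative terms. ∎

### 2.3 The Lower Bound

**Theorem 2.1.** Let $M,\mu>0$ and $T\ge1$. There is a tree polytope $X$ with the following property. For every $T$-query algorithm, some $\mu$-strongly convex $f$ is locally $(2,\mu)$-PWS with margin $0$, has subgradients of norm at most $M$ on $X$, and forces the output $z$ to satisfy
$$f(z)-f^*\ge\frac{3M^2}{64\mu(T+1)}$$
with probability at least $9/10$.

*Proof.* Put $N=T+1$, $s=M/(4\mu N)$ and $X=\mathcal T(N,b,s)$. Use (2.1) with $g=\frac M2\max_ia_i$, and choose $C$ so that the cap is inactive on $\|x\|^2\le Ns^2$.

Lemma 2.2 gives the local count. Since $\|\nabla a_i\|\le1$, subgradients on $X$ have norm at most $M/2+\mu s\sqrt N\le M$.

Take $\zeta=\gamma_1/2$. On $\Omega_t$, (2.4) gives $e_j<0$ for all $j\ge t$. Hence Lemma 2.1 applies with $g_t=\frac M2\max_{i\le t}a_i$ and $R=s\sqrt N$. With probability at least $9/10$, the output has $y_N(z)<\zeta$. In that case,
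$$f(z)\ge\frac M2\Big(s-\zeta-\sum_{j<N}\gamma_j\Big)\ge\frac{7Ms}{16}.$$
On the other hand, $f^*\le f(x^\circ)\le\frac M2\eta Ns+\frac\mu2Ns^2=Ms/4$. ∎

Two remarks are in order. First, the bound is tight, since the projected subgradient method attains error $O(M^2/(\mu T))$ without any smoothness [5].

Second, the exponential dimension serves only to defeat arbitrary algorithms. For the bundle-level method of [1] started at $0$, the choice $b=1$ suffices, so $X=\{s\ge x_1\ge\dots\ge x_N\ge0\}$. Zeroing trailing coordinates preserves $X$ and every cut that does not involve them. Each projection therefore adds at most one nonzero coordinate, and the bound holds in dimension $T+1$.

## 3 Problems with a Positive Margin

The perturbation above is too fine to survive a substantial margin. We now group the coordinates into blocks and add one piece per block. These extra pieces cover all large ties near $X$.

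**Theorem 3.1.** Let $k\ge10$ and $\Lambda=(\Delta_0/(\mu\rho^2))^{1/3}\ge4$, with $\rho>0$. Put
$$K=\lfloor k/10\rfloor,\qquad J=\min\{K,\lfloor\Lambda/4\rfloor\},\qquad N=KJ.$$
There is a tree polytope $X$ with the following property. For every algorithm making fewer than $N$ queries, some $\mu$-strongly convex $f$ is locally $(k,\mu)$-PWS with margin $\rho$, has $f(0)-f^*\le\Delta_0$, and forces error greater than $\Delta_0/8$ with probability at least $9/10$.

*Proof.* Rescale $x$ and $f$ so that $\mu=1$ and $\Delta_0=64N^3$. Then $\rho^2\le K^3$.

Let $X=\mathcal T(N,b,4N)$. Split $1,\dots,N$ into $J$ consecutive blocks of length $K$, and let $\bar y_j$ be the average of $y$ over block $j$. Define
$$a_i(y)=-y_i-i,\qquad c_j(y)=-\tfrac12\bar y_j-jK-1,\qquad g=16N^2\max\{a_1,\dots,a_N,c_1,\dots,c_J\}.$$
Choose $C$, independently of $b$, so that the cap is inactive on $X_\rho$.

*Counting active pieces.* For $x\in X_\rho$, write $y(x)=\hat y+e$, where $\hat y$ is nonnegative and nonincreasing and $\|e\|^2\le K^3$. At most $K-1$ indices have $|e_i|>K$, and every block average of $e$ has absolute value at most $K$.

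Suppose $a_i$ is active, $|e_i|\le K$, and $i$ lies in block $j<J$. Then $y_i\ge-K$ and $\bar y_{j+1}\le y_i+2K$. Since $(j+1)K+1\le i+2K$,
$$-y_i-i\ge c_{j+1}(y)\ge-\tfrac12y_i-i-3K.$$
Thus $y_i\in[-K,6K]$. All active $a_i$ have the same value of $y_i+i$, so there are at most $7K+1$ such indices. Adding the $K-1$ exceptions, the last block and the $c_j$ gives at most $9K+J\le k$ active pieces.

*Hiding the coordinates.* Take $\zeta=1/4$ and $y\in\Omega_t$. Then $a_i<a_t$ for $i>t$. If $jK>t$, let $i$ minimize $y_i$ over block $j$. Since $y_i<1/4$,
$$c_j\le-\tfrac12y_i-i-1<a_i.$$
Only the $a_i$ with $i\le t$ and the $c_j$ with $jK\le t$ can therefore be active. Lemma 2.1 applies with $T=N-1$ and $R=4N^{3/2}$.

*Bounding the gap.* With probability at least $9/10$, the output has $y_N(z)<1/4$, and so $f(z)\ge-16N^2(N+\frac14)$. Meanwhile,
$$f^*\le f(x^\circ)\le8N^3-16N^2(2N+2).$$
The error exceeds $8N^3=\Delta_0/8$. Finally, $f(0)=-16N^2$, and $f\ge16N^2a_1\ge-16N^2(4N+1)$ on $X$. Hence $f(0)-f^*\le\Delta_0$. ∎

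## 4 The Unconstrained Problem

For $X=\mathbb R^n$, ties cannot be moved outside the feasible set. We instead blend the maximum with a smoothed maximum, which takes over whenever many pieces tie.

### 4.1 The Construction and the Lower Bound

**Theorem 4.1.** Let $k\ge1200$, $L\ge2\mu>0$, $\Delta_0>0$ and $T\ge1$, and let $n$ be sufficiently large. For every $T$-query algorithm, there is a $\mu$-strongly convex $f$, locally $(k,L)$-PWS on $X=\mathbb R^n$, with $f(0)-f^*=\Delta_0$, such that with probability at least $9/10$,
$$f(z)-f^*\ge\frac{\Delta_0}{12}\exp\Big(-\frac{1638\,T}{k\sqrt\kappa}\Big).$$

By rescaling, it suffices to treat $\mu=1$ and one value of $\Delta_0$. Put
$$K=\lfloor k/60\rfloor,\qquad D=\frac{K\sqrt\kappa}{13}\ge2,\qquad N=T+\lceil D\rceil,$$
and let $q=\sqrt{1-1/D}$, $\xi_i=q^{i-1}$ and $d_i=\xi_i^2$ for $i\le N$. Define the affine functions
$$B_i(y)=\tfrac32\|\xi\|^2-\sum_{j<i}\xi_j(y_j+\xi_j)\qquad(i\le N+1),$$
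$$h_{i,c}(y)=B_i(y)-2cD\xi_iy_i\qquad(i\le N,\ c=1,2,3).$$
The smoothed maximum uses only $c\in\{1,3\}$:
$$\sigma_w(y)=\max\Big\{\sum_{i\le N}\sum_{c\in\{1,3\}}\Big(p_{i,c}h_{i,c}(y)-\frac{K^2}2d_ip_{i,c}^2\Big):p\ge0,\ \sum p_{i,c}=w\Big\}.$$
With the grid $W=\{0,K^{-2},2K^{-2},\dots,1\}$, set
$$g=\max\Big\{B_{N+1},\ \max_{w\in W,\ i\le N}\big[(1-w)h_{i,2}+\sigma_w\big]\Big\}.$$
Define $f$ by (2.1) with $C=\|\xi\|^2$.

### 4.2 The Detailed Proof

**Lemma 4.1.** Every piece of $f$ is $\kappa$-smooth.

*Proof.* Write $Ap=\sum p_{i,c}\nabla h_{i,c}$ and $\|p\|_d^2=\sum d_ip_{i,c}^2$. If the entries of $\delta$ sum to zero, then
$$(A\delta)_j=\sum_{i\le j}q^{j-i}\xi_i(\delta_{i,1}+\delta_{i,3})-2D\xi_j(\delta_{j,1}+3\delta_{j,3}).$$
Since $(1-q)^{-1}\le2D$, Young's convolution inequality gives
$$\|A\delta\|\le2D(\sqrt2+\sqrt{10})\|\delta\|_d\le\sqrt{84}\,D\|\delta\|_d.$$
Let $p,p'$ be the maximizers defining $\sigma_w(y)$ and $\sigma_w(y')$. Their optimality conditions give
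$$K^2\|p-p'\|_d^2\le\langle A(p-p'),y-y'\rangle.$$
Hence $\nabla\sigma_w=Ap$ is Lipschitz with constant $84D^2/K^2\le\kappa/2$. The quadratic in (2.1) adds $1\le\kappa/2$, and the cap is $2$-smooth. ∎

Fix $y$ and let $\lambda=\max_ih_{i,2}(y)$. The function $\phi(w)=(1-w)\lambda+\sigma_w(y)$ is strictly concave on $[0,\infty)$. Maximizing over each $p_{i,c}$ separately shows that its maximum is at
$$\bar w=\sum_{i\le N}\sum_{c\in\{1,3\}}\frac{(h_{i,c}-\lambda)_+}{K^2d_i}.\tag{4.1}$$

**Lemma 4.2.** At most $k$ distinct pieces of $f$ are active at any point.

*Proof.* At most two grid points maximize $\phi$ over $W$. All pieces with $w=1$ coincide, so we may assume that some $w<1$ is a maximizer. Then $\bar w<1$.

Let $I=\{i:h_{i,2}=\lambda\}$ and $r_i=(B_i-\lambda)/d_i$. For $i\in I$, we have $4D\xi_iy_i=B_i-\lambda$. Consequently $\max\{h_{i,1},h_{i,3}\}-\lambda=d_i|r_i|/2$, and (4.1) yields
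$$\sum_{i\in I}|r_i|<2K^2.\tag{4.2}$$
For every $i$, the inequality $h_{i,2}\le\lambda$ gives $\xi_iy_i\ge(B_i-\lambda)/(4D)$. Substituting into $B_{i+1}=B_i-\xi_iy_i-d_i$ gives
$$r_{i+1}\le r_i+\frac{3r_i/(4D)-1}{1-1/D}.$$
Once $r_i\le2D/3$, the sequence drops by at least $1/2$ at every later step. Since $K/14\le2D/3$, at most $2K/7+1$ indices have $|r_i|\le K/14$. By (4.2), fewer than $28K$ other indices belong to $I$.

Thus $|I|\le29K$. Including $B_{N+1}$ and the cap, at most $58K+2\le k$ pieces are active. ∎

**Lemma 4.3.** Let $\zeta=\xi_N/(40D)$. Define $g_t$ like $g$, but omit $B_{N+1}$ and all $h_{i,c}$ with $i>t$. Then $g=g_t$ on $\Omega_t$.

*Proof.* On $\Omega_t$, for $j\ge t$, we have $|h_{j,c}-B_j|\le0.15d_j$ and $B_{j+1}\le B_j-0.98d_j$. Hence $B_{N+1}<h_{t,2}$, and
$$h_{i,c}<\min_{c'}h_{t,c'}-d_t/2\qquad\text{for all }i>t\text{ and all }c.\tag{4.3}$$
It remains to show that, at a best grid point $w>0$, the optimal $p$ vanishes for $i>t$.

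For some multiplier $\nu$, we have $p_{i,c}=(h_{i,c}-\nu)_+/(K^2d_i)$. If an entry with $i>t$ is positive, then (4.3) gives
$$\nu<\min\{\lambda,h_{t,1},h_{t,3}\}-d_t/2.$$
Each $p_{i,c}$ is then at least the corresponding term of (4.1). Both $p_{t,1}$ and $p_{t,3}$ exceed their terms by more than $1/(2K^2)$. So $w>\bar w+K^{-2}$, and the grid point $w-K^{-2}$ is strictly better, a contradiction. ∎

*Proof of Theorem 4.1.* Lemmas 4.1 and 4.2 show that $f$ is locally $(k,\kappa)$-PWS. With $x^*=\sum_i\xi_iu_i$, the piece built from $B_{N+1}$ equals $\frac12\|x-x^*\|^2$. At $y=\xi$,
$$B_i-B_{N+1}=2\sum_{j\ge i}d_j\le2Dd_i,$$
so every $h_{i,c}\le B_{N+1}$. Hence $f^*=f(x^*)=0$, and $\Delta_0=f(0)=\frac32\|\xi\|^2\le\frac32D$.

Choose a uniformly random orthonormal family in dimension $n\ge N+b$. It satisfies (2.2), so Lemma 2.1 applies with $R=3\|\xi\|$. If $\|z\|>R$, then $f(z)\ge\Delta_0$. If $y(z)\in\Omega_{T+1}$, then
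$$f(z)\ge\frac14\sum_{j=T+1}^Nd_j\ge\frac D8\Big(1-\frac1D\Big)^T\ge\frac{\Delta_0}{12}e^{-2T/D}.$$
Finally, $K\ge k/63$ gives $2/D\le1638/(k\sqrt\kappa)$. ∎

## 5 A Matching Upper Bound

Throughout this section, $f$ satisfies QG and is locally $(k,L)$-PWS with margin $\rho\in(0,\infty]$, where $L\ge\mu$.

### 5.1 The Key Idea

The following lemma replaces the pigeonhole principle. Within the margin, $f$ behaves like an $O(kL)$-smooth function along a subspace of small codimension.

**Lemma 5.1 (Flat Discs).** Let $x\in X$ and $0<r\le\rho/\sqrt{6k}$, with $r$ finite. There is a subspace $U$ of codimension at most $2k-2$ such that
$$f(x+v)\le l_f(x+v;x)+6kLr^2\qquad\text{for }v\in U,\ \|v\|\le r.$$

*Proof. Step 1.* Fix $z\in X_\rho$. In each local region whose closure contains $z$, take a sequence tending to $z$ along which $f'$ has a limit $g_i$. On that region,
$$f(\cdot)\le f(z)+\langle g_i,\cdot-z\rangle+\tfrac L2\|\cdot-z\|^2.$$
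The functionals $g_i$ agree on a subspace $U_z$ of codimension at most $k-1$. For small $v\in U_z$,
$$f(z+v)+f(z-v)-2f(z)\le L\|v\|^2.\tag{5.1}$$

*Step 2.* Put $F(v)=f(x+v)+f(x-v)-2f(x)$, $m=2k-1$ and $R=r\sqrt{6k}$. We claim that every $m$-dimensional subspace $E$ contains a vector $v$ with $\|v\|=R$ and $F(v)\le LR^2$.

Otherwise, for some $L'>L$, the function $F-L'\|\cdot\|^2$ is positive on that sphere and zero at the origin. It has a minimizer $v_0$ in the interior of the ball in $E$. The subspace $E\cap U_{x+v_0}\cap U_{x-v_0}$ is nonzero. For small $v\ne0$ in it, (5.1) bounds the second difference at $v_0$ by $2(L-L')\|v\|^2<0$, a contradiction.

*Step 3.* Let $Q$ be the polar of $\{F\le LR^2\}$. It is compact, convex and symmetric. If its span has dimension less than $m$, take $U=Q^\perp$.

Otherwise, choose a centered $m$-dimensional ellipsoid of largest volume in $Q$. Let its semi-axis vectors be $w_1,\dots,w_m$, with $w_m$ shortest. Step 2, applied to their span, gives $\|w_m\|\le1/R$. Let $\Pi$ project onto $U=\{w_1,\dots,w_{m-1}\}^\perp$.

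For $a\in Q$, Cauchy–Schwarz shows that $Q$ contains the image of the unit ball under the matrix with columns
$$\sqrt{1-1/m}\,w_1,\ \dots,\ \sqrt{1-1/m}\,w_{m-1},\ a/\sqrt m.$$
Comparing volumes gives $\|\Pi a\|\le\sqrt{em}\,\|w_m\|\le1/r$.

In both cases, the bipolar theorem gives $F(v)\le LR^2$ for $v\in U$ with $\|v\|\le r$. Convexity gives $f(x+v)-l_f(x+v;x)\le F(v)$. ∎

### 5.2 The Algorithm and the Convergence Guarantee

Let $P\supseteq\operatorname{epi}f$ be the epigraph of the cutting-plane model, and fix $\mathcal C=X\times[f(x^0)-\Delta_0,\infty)$ at the start. Given $\lambda,\tau>0$, put $\sigma=\sqrt{\tau/\lambda}$. Every full-dimensional ellipsoid in $\mathbb R^{n+1}$ can be written as
$$\mathcal E(z,h,B,w,\beta)=\{(z+\sigma Bu,\ h+\langle w,u\rangle+\tau\beta u_0):\|u\|^2+u_0^2\le1\},$$
with $B\succ0$ and $\beta>0$. Call it *feasible* if $\mathcal E\subseteq P$ and $(z,h)\in\mathcal C$. The feasible parameters form a convex set, also when $B\succeq0$ and $\beta\ge0$ are allowed.

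For a prox-center $y$, define
$$\Psi=\frac1\tau\Big(h+\frac\lambda2\|z-y\|^2\Big)+S,\qquad S=\Phi(B)-\log\beta,\qquad\Phi(B)=\tfrac12\operatorname{tr}(B^2-I)-\log\det B.$$
The function $\Psi$ is convex, and a single cut makes its feasible sublevel sets compact. A minimizer has $B\preceq I$, because contracting $u$ along eigenvalues above $1$ preserves feasibility and lowers $\Phi$.

**Algorithm 5.1 (Inscribed-Ellipsoid Bundle Method).**

1. Set $h^0=f(x^0)$ and $P=\operatorname{epi}l_f(\cdot;x^0)$.
2. For $s=0,\dots,\lceil\log_4(\Delta_0/\epsilon)\rceil-1$, run a phase with $x^{-1}=x^0$ and
$$\Delta=4^{-s}\Delta_0,\quad\theta=\max\Big\{\sqrt\kappa,\Big(\frac\Delta{\mu\rho^2}\Big)^{1/3}\Big\},\quad\lambda=\mu\theta^2,\quad\tau=\frac\Delta{1568k\theta},\quad T=\lceil6\theta\rceil.$$
   For $t=1,\dots,T$:
   - Set $y=x^{t-1}+\omega_t(x^{t-1}-x^{t-2})$, where $\omega_t=(t-2)_+/(t+1)$.
   - Minimize $\Psi$ over feasible ellipsoids, and query $z$.
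   - If $f(z)>h$, add the cut at $z$ to $P$ and minimize again (*null step*). Otherwise set $(x^t,h^t)=(z,h)$ (*serious step*).

   Start the next phase from $(x^0,h^0)=(x^T,h^T)$.
3. Return the last serious iterate.

**Theorem 5.1.** If $x^0\in X$, $f(x^0)-f^*\le\Delta_0$ and $0<\epsilon\le\Delta_0/2$, then Algorithm 5.1 returns an $\epsilon$-optimal point after
$$O\Big(k\sqrt\kappa\log\frac{\Delta_0}\epsilon+k\Lambda+k\log\Big(2+\frac{M^2}{k\mu\epsilon}\Big)\Big)$$
queries, all in $X$. Here $M$ bounds the subgradient norms within distance $2\sqrt{\Delta_0/\mu}$ of $X^*$.

We make three remarks. First, inspecting the gradients in Sections 3 and 4 gives $M^2=O(N\mu\Delta_0)$ and $M^2=O(D\mu\Delta_0)$, respectively. Both are $O(k\mu\Delta_0(\sqrt\kappa+\Lambda))$, and under this restriction the last term is absorbed. For $k\ge1200$, $\kappa\ge2$, $\Lambda\le k$ and $\epsilon\le\Delta_0/24$, the worst-case complexity over dimensions and feasible sets is then
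$$\Theta\big(k\sqrt\kappa\log(\Delta_0/\epsilon)+k\Lambda\big).$$

Second, the proof uses piecewise smoothness only through (5.1). It therefore covers a convex $L$-smooth function plus $\|Ax\|_1$ with $k=\operatorname{rank}A+1$, even when exponentially many regions meet.

Third, the guarantee concerns queries. The method needs $k,L,\mu,\rho,\Delta_0$, keeps every cut, and solves a log-determinant program for each query.

### 5.3 The Detailed Convergence Analysis

Since $24k\sigma^2\le\rho^2$ and $\lambda\ge L$, Lemma 5.1 applies with $r=2\sigma$. Thus, for $x\in X$ and $h\ge f(x)$, there is an orthogonal projector $\Pi$ of corank at most $2k-2$ such that the *disc*
$$(x,\ h+24k\tau,\ c\Pi,\ c\sigma\Pi f'(x),\ 0)\tag{5.2}$$
is feasible for $0\le c\le2$. For $0\prec B\preceq I$,
$$\operatorname{tr}((B^{-1}-B)\Pi)\ge\operatorname{tr}((I-B^2)\Pi)\ge\operatorname{tr}(I-B^2)-(2k-2).\tag{5.3}$$
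By (5.3), the derivative of $t\mapsto\Phi(\Pi+e^{-t}(B-\Pi))$ is at most $2k-2$. Integrating gives
$$\Phi(aB+(1-a)\Pi)\le\Phi(B)+(2k-2)\log(1/a),\qquad0<a\le1.\tag{5.4}$$

**Lemma 5.2 (Null Steps).** Each null step raises $\min\Psi$ by at least $1/25$.

*Proof.* For an ellipsoid with center $c$ and generating matrix $A$, up to a constant,
$$\Psi=q(c)+\tfrac12\operatorname{tr}(A^\top HA)-\log|\det A|,$$
where $q$ is a convex quadratic with Hessian $H$. This form is preserved by affine changes of coordinates. So assume that the old minimizer is the unit ball.

Write other ellipsoids with a symmetric matrix $A=I+Z\succ0$. Let $a_i$ be the unit normals of the facets touching the ball. Slater's condition holds, so there are multipliers $p_i\ge0$ with
$$H+\sum p_ia_ia_i^\top=I,\qquad\Big\langle\nabla q(0)+\sum p_ia_i,c\Big\rangle\ge0\quad(c\in\mathcal C).$$
For the new minimizer, feasibility gives $s_i:=-\langle a_i,c\rangle-a_i^\top Za_i\ge0$. The multiplier conditions show that the increase in $\Psi$ is at least
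$$\sum p_is_i+\tfrac12c^\top Hc+\operatorname{tr}Z-\log\det(I+Z).$$

Suppose this is at most $1/25$. Then every eigenvalue $\zeta$ of $Z$ has $|\zeta|\le1/3$, where $\zeta-\log(1+\zeta)\ge\zeta^2/4$. Hence $\|Z\|_F\le2/5$. Using $\sum p_ia_ia_i^\top\preceq I$ and Cauchy–Schwarz,
$$\|c\|^2=c^\top Hc-\sum p_i\langle a_i,c\rangle(s_i+a_i^\top Za_i)\le\frac2{25}+\Big(\frac1{25}+\frac25\Big)\|c\|.$$
Therefore $\|c\|<2/3\le\lambda_{\min}(I+Z)$. The new ellipsoid contains the old center, which the new cut excludes. This is a contradiction. ∎

Any fixed feasible ellipsoid in $\operatorname{epi}f$ bounds $\min\Psi$ from above, so every sequence of null steps ends.

**Lemma 5.3 (Serious Steps).** At a serious step, put $G=\lambda(y-z)$. Then
$$h'\ge h+\langle G,z'-z\rangle-28k\tau\qquad\text{for all }(z',h')\in P\cap\mathcal C.\tag{5.5}$$

*Proof.* Let $\chi=\operatorname{tr}(I-B^2)$. Differentiating $\Psi$ toward any feasible $(z',h',B',w',0)$ gives
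$$\frac{h'-h-\langle G,z'-z\rangle}\tau+\chi-\operatorname{tr}((B^{-1}-B)B')+1\ge0.$$
The disc (5.2) at $(z,h)$ with $c=2$, together with (5.3), gives $\chi\le28k-3$. Now take $B'=0$ and $w'=0$. ∎

The next lemma shows that little of the shape term $S$ is lost between subproblems. This avoids paying a logarithm at every serious step.

**Lemma 5.4 (Warm Start).** Consider a serious step $(x,h)$ with associated $S,G,\lambda,\tau$. Mark the parameters of the next subproblem by $+$, and write
$$(y^+,\bar h)=(x,h)+\omega\big((x,h)-(x^-,h^-)\big).$$
Here $(x^-,h^-)$ is the previous iterate and $\omega$ is the next momentum coefficient. At the start of that subproblem,
$$\min\Psi^+\ge S-471k+\frac1{\tau^+}\Big(\bar h-\frac{4\|G\|^2}\lambda\Big).$$

*Proof.* The parameter choices give
$$\varrho:=\sigma^+/\sigma\in[\tfrac12,1],\qquad\tau^+/\tau\in[\tfrac14,1],\qquad\lambda^+/\lambda\in[\tfrac38,1].$$
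Let the minimizer of $\Psi^+$ have center $(y^+ +d,\bar h+e)$ and shape data $B',\beta',S'$.

In the old parametrization, combine this ellipsoid, the point $(x^-,h^-)$ and the disc at $(x,h)$, with weights $1/4$, $\omega/4$ and $\nu=(3-\omega)/4$. For the disc, take $c=(1-\varrho/4)/\nu\le2$. The result is feasible, has center $(x+d/4,\ h+e/4+24\nu k\tau)$, and has
$$B=\tfrac\varrho4B'+(1-\tfrac\varrho4)\Pi,\qquad\beta\ge\beta'/16.$$
By (5.4), its shape term is at most $S'+5k$. Optimality of the serious step gives
$$S\le S'+23k+\frac\Gamma{4\tau},\qquad\Gamma:=e-\langle G,d\rangle+\frac\lambda8\|d\|^2.$$
The point $(x+d/4,h+e/4)$ is a convex combination of points in $P\cap\mathcal C$. So (5.5) gives $\Gamma\ge-112k\tau$, and hence $\Gamma/(4\tau)\le\Gamma/\tau^++448k$. Finally, Young's inequality gives $\Gamma\le e+\frac{\lambda^+}2\|d\|^2+4\|G\|^2/\lambda$. ∎

*Proof of Theorem 5.1.*

*Progress in one phase.* Write $\delta_t=h^t-f^*\ge0$, and assume $\delta_0\le\Delta$. The error in (5.5) is $\varepsilon=28k\tau\le\Delta/(8T)$.

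Let $x^*$ be the minimizer nearest to $x^0$. Put $\alpha_t=2/(t+1)$, $v^0=x^0$ and $v^t=x^{t-1}+(x^t-x^{t-1})/\alpha_t$. The prox-center at step $t$ equals $(1-\alpha_t)x^{t-1}+\alpha_tv^{t-1}$. Applying (5.5) at $(1-\alpha_t)(x^{t-1},h^{t-1})+\alpha_t(x^*,f^*)$ gives
$$\frac{\delta_t}{\alpha_t^2}+\frac\lambda2\|v^t-x^*\|^2\le\frac{(1-\alpha_t)\delta_{t-1}+\varepsilon}{\alpha_t^2}+\frac\lambda2\|v^{t-1}-x^*\|^2.$$
Since $\alpha_1=1$ and $(1-\alpha_t)/\alpha_t^2\le\alpha_{t-1}^{-2}$, summing and using QG yields
$$\delta_T\le\frac{4\lambda\Delta}{\mu T^2}+T\varepsilon\le\frac\Delta9+\frac\Delta8\le\frac\Delta4.$$
By induction over phases, the output is $\epsilon$-optimal.

*An energy bound.* Applying (5.5) at $(x^{t-1},h^{t-1})$ and using $\omega_t\le1$ gives
$$\delta_t+\frac\lambda2\|x^t-x^{t-1}\|^2+\frac{\|G^t\|^2}{2\lambda}\le\delta_{t-1}+\frac\lambda2\|x^{t-1}-x^{t-2}\|^2+\varepsilon.$$
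Therefore
$$\delta_t+\sum_{j\le t}\frac{\|G^j\|^2}{2\lambda}\le\frac98\Delta.\tag{5.6}$$

*Counting null steps.* By Lemmas 5.2 and 5.4, the number $n^+$ of null steps in any subproblem after the first satisfies
$$\frac{n^+}{25}\le S^+-S+471k+\frac1{\tau^+}\Big[h^+-\bar h+\frac{\|G^+\|^2}{2\lambda^+}+\frac{4\|G\|^2}\lambda\Big],\tag{5.7}$$
where $S^+,h^+,G^+$ belong to its serious step.

Over one phase, the gradient terms in the bracket sum to $O(\Delta)$, by (5.6) for this phase and the preceding one. The terms $h^+-\bar h$ sum to
$$\delta_T-\delta_0-\sum_{t=2}^T\omega_t(\delta_{t-1}-\delta_{t-2}).$$
This is at most $O(\Delta)$ by summation by parts, because $\omega_t\in[0,1]$ is nondecreasing and $0\le\delta_t\le9\Delta/8$.

Apart from the differences $S^+-S$, each phase thus costs $O(kT+\Delta/\tau)=O(k\theta)$. Summing over phases gives $O(k\sqrt\kappa\log(\Delta_0/\epsilon)+k\Lambda)$. The differences $S^+-S$ telescope over the entire run, so only the two ends remain.

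*The first subproblem.* For a feasible ellipsoid, put
$$a=\frac1\tau\Big(h-f(x^0)+\Delta_0+\frac\lambda2\|z-x^0\|^2\Big)\ge0.$$
The initial cut gives $\tau\beta\le h-l_f(z;x^0)$, and so $\beta\le(1+a)(1+M/\sqrt{\lambda\tau})$. Since $\Phi\ge0$,
$$\min\Psi\ge\frac{f(x^0)-\Delta_0}\tau-\log\Big(1+\frac M{\sqrt{\lambda\tau}}\Big).$$
Hence (5.7) also holds for the first subproblem, with $G=0$, $\bar h=f(x^0)-\Delta_0$ and $S=-\log(1+M/\sqrt{\lambda\tau})$.

*The last serious step.* Let $(x,h)$ be that step, and put $r=\min\{1,k\sqrt{\lambda\tau}/M\}$. By QG, the bound $M$ holds within distance $\sigma$ of $x$. Thus $(x,h+2k\tau,rI,0,1)$ is feasible. Average it with the disc (5.2) for $c=2-r$. Optimality and (5.4) give
$$S\le13k+2k\log(2/r).$$

In every phase, $\lambda\tau\ge\mu\epsilon/(1568k)$. Both end terms are therefore $O(k\log(2+M^2/(k\mu\epsilon)))$, which completes the proof. ∎

## Appendix

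*Proof of Lemma 2.1.* Define $f_t$ by (2.1) with $g_t$ in place of $g$. The functions $g,g_t$ are Lipschitz and $\|y(x)\|\le\|x\|$. So we can enlarge $R$, independently of the dimension, until $f$ and all $f_t$ equal the cap for $\|x\|\ge R$.

Consider an auxiliary run in which query $z^t$ is answered using $f_t$, and let $z^{T+1}$ be its output. Each $z^t$ is determined by the random seed and $u_1,\dots,u_{t-1}$. By (2.2), Markov's inequality and a union bound,
$$\Pr\big[\exists\,t\le T+1:\ \|z^t\|\le R\text{ and }y(z^t)\notin\Omega_t\big]\le\frac{N^2R^2}{b\zeta^2}.$$
This is at most $1/10$ for large $b$. Outside this event, $f=f_t$ near $z^t$ for every $t\le T$, because $\Omega_t$ is open. By induction on $t$, the auxiliary run then coincides with the run on $f$. ∎
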